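# On the Training Convergence and Bayes Optimality of Deep Softmax Transformers for In-Context Classification of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A single attention layer can be trained to classify Gaussian mixtures in context when all tasks share one covariance matrix, which the layer stores in its weights. We study a softmax transformer of arbitrary depth, with sparse parameters, when every task has its own unknown covariance. We prove that end-to-end gradient descent on the cross-entropy loss converges at a linear rate. With long prompts, the trained model performs linear discriminant analysis in context and generalizes to unseen covariances, means, class proportions and numbers of classes. When the prompt length is only proportional to the dimension $d$, the covariance cannot be estimated consistently. In this regime, stochastic gradient descent with slightly more than $d^2$ prompts approaches the asymptotic global minimum of the loss over bounded weights, which we compute at every depth $L$. This minimum is within $O(1/L)$ of the Bayes risk, so the trained transformer approaches the best possible in-context classifier.

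## 1 Introduction

A pretrained transformer can solve a new task from a few labeled examples placed in its input (Brown et al., 2020; Garg et al., 2022). A theory of this in-context learning (ICL) should explain whether training converges, which algorithm it produces, and how good that algorithm is. For linear regression, convergence is known for one linear attention layer (Zhang et al., 2024) and for looped linear attention (Gatmiry et al., 2024). Appendix A reviews the literature in more detail.

For classification, Shen et al. (2025) proved that gradient descent trains one linear attention layer to classify Gaussian mixtures in context. Their model memorizes the inverse covariance. It therefore needs the same covariance in all tasks, as well as balanced classes and class means of equal weighted norm. They observed that deeper softmax models are more robust, and they posed two problems: to relax these assumptions, and to analyze the training of multi-layer softmax transformers. Later work trains one softmax layer on a fixed mixture (Gabet et al., 2026), or trains one layer to imitate a gradient step and then loops it (Zhang & Cao, 2026). Kumano (2026) shows that deep linear transformers can reach the robust Bayes error as the prompt grows.

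In this work, we address both problems. We also treat prompts that are too short to identify the task, where the right benchmark is the posterior distribution of the label given the prompt. Our contributions are as follows.

- We prove linear convergence, at any depth, when all attention layers with trainable weights are trained together from the query label alone (Theorems 3.2 and 4.2). The initialization may be arbitrarily small.
- With long prompts, the trained model approximates the true label distribution for **every** mixture whose covariance has its spectrum in the training range (Theorem 3.4). The error due to finite depth decays exponentially.
- With prompt length proportional to $d$, we determine the exact limiting loss at every depth. Stochastic gradient descent approaches it with $d^{2+\zeta}$ prompts per step, for any $\zeta>0$, and no bounded weights do better (Theorem 4.2).
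- In the same regime, the trained model approaches the **Bayes risk over all predictors**, even with fewer examples than dimensions (Theorem 4.3). To our knowledge, this is the first such guarantee for a trained transformer classifier with unknown covariance.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and operator norms. The $k$-th unit vector of $\mathbb R^c$ is $\mathbf 1_k$. The space of real polynomials of degree at most $L$ is $\mathcal P_L$. A term $o_P(1)$ tends to zero in probability.

### 2.1 Multi-layer transformer

A prompt is $P=(x_1,y_1,\dots,x_N,y_N,q)$, with $x_i,q\in\mathbb R^d$ and $y_i\in[c]$. Class $k$ has $N_k\ge1$ examples, with average $\hat\mu_k$. Define
$$e_i=x_i-\hat\mu_{y_i},\qquad S=\frac1N\sum_{i=1}^Ne_ie_i^\top .$$
Example $i$ is embedded as the column $(\mathbf 1_{y_i},e_i,z^0,\dots,z^L)$ of a matrix $E$, where $z^0=\hat\mu_{y_i}$ and the other $z$-blocks are zero. This embedding has no parameters. It is one hard attention step in which a token attends to the tokens with its own label.

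We then apply $L$ residual softmax layers
$$E\leftarrow E+W^VE\,\mathrm{softmax}\big(E^\top W^{KQ}E/\sqrt d\big),$$
with the softmax taken over each column. Like Shen et al. (2025), we use sparse parameters. In layer $l$, the only nonzero block of $W^{KQ}$ is $W_l$, which pairs the key $e$ with the query $z^{l-1}$. The only nonzero block of $W^V$ is $\sqrt d\,V_l$, which maps $e$ to $z^l$. The tokens of class $k$ therefore carry
$$z_k^0=\hat\mu_k,\qquad z_k^l=V_lA(W_lz_k^{l-1}),\qquad A(z)=\sqrt d\,\frac{\sum_je_j\exp(e_j^\top z/\sqrt d)}{\sum_j\exp(e_j^\top z/\sqrt d)}. \tag{1}$$
Let $\hat z_k=\sum_{l=0}^LU_lz_k^l$. In the last layer, $q$ attends to example $i$ with score $(q-\hat\mu_{y_i}/2)^\top\hat z_{y_i}$ and averages the one-hot labels. The offset in this score is the one used by distance-based attention. The output is
$$\hat y=\mathrm{softmax}(\hat s),\qquad \hat s_k=\log(N_k/N)+(q-\hat\mu_k/2)^\top\hat z_k. \tag{2}$$
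The parameters $\Theta$ are all entries of the $d\times d$ matrices $U_l,V_l,W_l$. We write $\|\Theta\|$ for the largest of their operator norms. The case $L=0$ is the analogue of the single-layer model.

### 2.2 In-context learning framework

**Definition 2.1.** A task $(\pi,\mu,\Lambda)$ generates pairs $(x,y)$ with $\mathbb P(y=k)=\pi_k$ and $x\mid y=k\sim\mathsf N(\mu_k,\Lambda)$, for $k\in[c]$ and $c\ge2$.

Each training prompt has a fresh random task. Its examples are i.i.d. from that task, conditioned on every class appearing, and $(q,y_q)$ is a further independent draw. The training loss is
$$\mathcal L(\Theta)=-\mathbb E\log\hat y_{y_q}.$$
We compare it with
$$\mathcal L_{\rm Bayes}=-\mathbb E\log\mathbb P(y_q\mid P),\qquad \mathcal L_{\rm oracle}=-\mathbb E\log\mathbb P(y_q\mid q,\pi,\mu,\Lambda).$$
Every predictor based on the prompt has loss at least $\mathcal L_{\rm Bayes}$, and $\mathcal L_{\rm Bayes}\ge\mathcal L_{\rm oracle}$. The inference error relative to a label distribution $p$ is $\Delta(p,\hat y)=\max_k|p_k-\hat y_k|$.

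For arbitrary nonzero numbers $v_l^0,w_l^0$, we train by
$$U_l^0=0,\quad V_l^0=v_l^0I,\quad W_l^0=w_l^0I,\qquad \Theta^{t+1}=\Theta^t-\eta d\,\nabla\mathcal L(\Theta^t). \tag{3}$$
When $U_l=u_lI$, $V_l=v_lI$ and $W_l=w_lI$, we collect the scalars in a vector $\theta$ and define
$$f_\theta(\lambda)=\sum_{l=0}^L\beta_l\lambda^l,\qquad \beta_l=u_l\prod_{j=1}^lv_jw_j. \tag{4}$$

## 3 In-context classification with long prompts

We begin with fixed $d$ and growing prompt length, the regime of Shen et al. (2025).

### 3.1 Training procedure

**Assumption 3.1.** The task distribution does not depend on $N$, and the following hold for some $0<a<b$.

1. It is invariant under $(\pi,\mu,\Lambda)\mapsto(\pi,O\mu,O\Lambda O^\top)$ for every orthogonal $O$.
2. The spectrum of $\Lambda$ lies in $[a,b]$, and $1/\pi_k$ and $\|\mu_k\|$ are bounded by a constant.
3. For some $c_0>0$ and all continuous $g$, we have $\mathbb E\|g(\Lambda)(\mu_1-\mu_2)\|^2\ge c_0\int_a^bg^2$.

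Given the first condition, the third holds, for example, if the means are distinct and independent of $\Lambda$, and the eigenvalues are drawn uniformly from $[a,b]$. Let $\kappa=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$.

**Theorem 3.2.** *Under Assumption 3.1, there are $C_0,L_0$, depending only on the task distribution, with the following property. For each $L\ge L_0$ and each initialization in (3), there are $\eta_0,\alpha,C>0$ such that the following hold whenever $\eta\le\eta_0$, $N\ge C$ and $t\le\sqrt N/(C\eta)$.*

1. *The loss satisfies*
$$\mathcal L(\Theta^t)-\mathcal L_{\rm oracle}\le C_0\kappa^{2L}+C\big(e^{-\alpha\eta t}+N^{-1/2}\big).$$
2. *All weight matrices are multiples of the identity, $\|\theta^t\|\le C$, and*
$$\epsilon_t:=\sup_{\lambda\in[a,b]}|f_{\theta^t}(\lambda)-1/\lambda|\le C_0L\kappa^L+C\big(e^{-\alpha\eta t/2}+N^{-1/2}\big).$$

The proof is in Appendix D. Since $O(\log N)$ steps suffice to reach the $N^{-1/2}$ term, the restriction on $t$ is mild.

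**Proof sketch for Theorem 3.2.** Symmetry keeps the matrices scalar. Exponential tilting does not change the covariance of a Gaussian, so $A(z)\approx\Lambda z$. The loss is then close to a convex function of $f_\theta$, although it is nonconvex in $\theta$. The differences $v_l^2-\sum_{j\ge l}u_j^2$ and $w_l^2-\sum_{j\ge l}u_j^2$ are nearly conserved. Hence no layer can switch off, which gives gradient domination along the whole trajectory.

### 3.2 In-context inference

**Assumption 3.3.** The test task has any number of classes, any means and any positive class proportions. Its covariance has spectrum in $[a,b]$. The test prompt has $M$ examples, drawn as in Section 2.2, and an arbitrary query $q$.

**Theorem 3.4.** *Let $\hat y$ be the output of the model of Theorem 3.2 on a prompt satisfying Assumption 3.3. Let $p$ be the true distribution of the label given $q$, and let $r=\max_k\|\mu_k\|$. Then*
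$$\mathbb E\,\Delta(p,\hat y)\le r(r+\|q\|)\,\epsilon_t+C'(1+\|q\|)M^{-1/2},$$
*where $C'$ does not depend on $N,M,t$ or $q$.*

**Remark 3.5.** The trained model computes $\hat z_k\approx\Lambda^{-1}\mu_k$ for the covariance of the test prompt. It thus carries out all of linear discriminant analysis (LDA) in context. It needs neither a shared covariance, nor balanced classes, nor means of equal norm.

## 4 In-context classification in high dimension

We now let $d$ grow with $N$. The prompt no longer determines the task, so the benchmark becomes $\mathcal L_{\rm Bayes}$.

### 4.1 Training procedure

**Assumption 4.1.** The numbers $c$, $s>0$ and $0<a<b$ are fixed, and $d/N\to\gamma\in(0,\infty)$ as $d\to\infty$.

1. The law of $\Lambda$ is invariant under orthogonal conjugation. Its spectrum lies in $[a,b]$, and its empirical spectral distribution converges in probability to a fixed law $H$.
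2. We have $\pi_k=1/c$. Given $\Lambda$, the means are i.i.d. $\mathsf N(0,s^2\Lambda/d)$.

The law $H$ is arbitrary. As in Shen et al. (2025), the whitened means point in random directions. For polynomials $f,g$, define the limits in probability
$$\tau(f)=\lim\tfrac1d\operatorname{tr}\big(f(S)\Lambda\big),\qquad \langle f,g\rangle=\lim\tfrac1d\operatorname{tr}\big(f(S)\Lambda g(S)\Lambda\big).$$
They depend only on $H$ and $\gamma$, and $\langle\cdot,\cdot\rangle$ is an inner product (Appendix B). Writing $\|f\|^2=\langle f,f\rangle$, set
$$\omega_L=\max_{f\in\mathcal P_L}\{2\tau(f)-\|f\|^2\},\qquad \omega=\sup_L\omega_L\le1,\qquad \nu=\frac{s^4}{s^2+c\gamma}.$$
Finally, for $G\sim\mathsf N(0,I_c)$, let
$$\Psi(x)=-\mathbb E\log\mathrm{softmax}(x\mathbf 1_1+\sqrt x\,G)_1 .$$
This function is strictly decreasing, and $\Psi(0)=\log c$.

In this section, we replace $\nabla\mathcal L$ in (3) by the average gradient over $B$ fresh prompts. The matrices then no longer remain scalar.

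**Theorem 4.2.** *Under Assumption 4.1, fix $L\ge0$, the numbers $v_l^0,w_l^0$, and $\zeta>0$. Let $B\ge d^{2+\zeta}$.*

1. *There are $\eta_0,\alpha>0$, independent of $d$, such that for every fixed $\eta\le\eta_0$ and $t$,*
$$\mathcal L(\Theta^t)\le\Psi(\nu\omega_L)+e^{-\alpha\eta t}\log c+o_P(1).$$
2. *For every $R<\infty$,*
$$\liminf_{d\to\infty}\ \inf_{\|\Theta\|\le R}\mathcal L(\Theta)\ge\Psi(\nu\omega_L).$$

The proof is in Appendix E.

**Proof sketch for Theorem 4.2.** Every vector in the forward and backward passes is nearly orthogonal to each $e_j$. This gives $A(z)\approx Sz$, so the conservation argument applies again. It also shows that the rescaled gradient is stable in operator norm and has sampling error about $d/\sqrt B$. For the second part, averaging any network over rotations does not increase its loss and yields a polynomial of degree at most $L$ in $S$.

### 4.2 In-context inference

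**Theorem 4.3.** *Under Assumption 4.1, we have $\mathcal L_{\rm Bayes}\to\Psi(\nu\omega)$. For $L\ge1$, we have $\omega-\omega_L\le C/L$, where $C$ depends only on $a,b,\gamma$. Consequently, the model of Theorem 4.2 satisfies*
$$2\,\mathbb E\,\Delta\big(\mathbb P(y_q=\cdot\mid P),\hat y\big)^2\le\mathcal L(\Theta^t)-\mathcal L_{\rm Bayes}\le\frac{C\nu}{2L}+e^{-\alpha\eta t}\log c+o_P(1),$$
*where the expectation is over a fresh prompt. Moreover, $\omega_0<\omega_1$ unless $H$ is a point mass.*

The proof is in Appendix F. Thus depth $O(1/\delta)$ and a number of steps independent of $d$ bring the transformer within $\delta$ of every competing predictor, including those that know $H$ and $s$. Unless $H$ is a point mass, the model with $L=0$ stays a constant away from the Bayes risk.

**Remark 4.4.** The learned rule applies a nonlinear shrinkage to the sample covariance, and it strictly improves on LDA. Let $\gamma<1$ and $H_j=\int x^j\,dH$. The spectrum of $S$ stays away from zero, so $1/\lambda$ is a uniform limit of polynomials on it. The standard inverse Wishart moments give
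$$\tau(1/\lambda)=(1-\gamma)^{-1},\qquad \|1/\lambda\|^2=(1-\gamma)^{-3},\qquad \langle1,1/\lambda\rangle=H_1/(1-\gamma).$$
The best multiple of $1/\lambda$ therefore has $2\tau(f)-\|f\|^2=1-\gamma$. Taking $f=(1-\gamma)^2/\lambda+\gamma H_1/H_2$ shows that $\omega\ge1-\gamma+\gamma^2H_1^2/H_2$.

## 5 Conclusion

We showed that end-to-end training turns a deep softmax transformer into a nearly Bayes-optimal in-context classifier of Gaussian mixtures with unknown covariance. It learns LDA when prompts are long and optimal covariance shrinkage when they are short.

The analysis uses sparse parameters, a fixed centering step, a scalar initialization and rotation-invariant training tasks. The step size and convergence rate depend on the depth and the initialization, and Section 4 is asymptotic in $d$. Dense parameters with a Gaussian initialization, and class-dependent covariances, remain open.

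# Appendix

Appendix A discusses related work, and Appendix B collects known results. Appendix C contains the lemmas common to both regimes. Appendix D proves Theorems 3.2 and 3.4. Appendices E and F prove Theorems 4.2 and 4.3.

## A Related work

**Constructions of transformers.** Bai et al. (2023) construct transformers that run statistical algorithms in context. Castin et al. (2025) and Boursier & Boyer (2025) use the fact that softmax attention is affine on an infinite Gaussian prompt. Xu & Fang (2026) stack such covariance readouts with fixed weights. Our use of a fresh block for each layer follows the disentangled transformer of Nichani et al. (2024). Our readout is modeled on prototypical networks (Snell et al., 2017).

**Training dynamics of transformers.** Frei & Vardi (2025), Yoon & Yun (2026) and Rysmakhanov et al. (2026) study classification with one linear attention layer. The last of these also uses prompts of length proportional to $d$ and about $d^2$ training prompts. Gatmiry et al. (2024), Barnfield et al. (2026) and Wu et al. (2026) train deep or looped linear attention for regression and for principal components. Bordelon et al. (2025) use randomly rotated covariances to make depth necessary and to reduce the weights to scalars. The conservation laws in Lemma C.3 are of the type found by Arora et al. (2018) and Du et al. (2018). Min et al. (2021) derive linear convergence from such laws for two-layer linear networks.

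**Covariance shrinkage.** Dobriban & Wager (2018) compute the limiting error of regularized LDA. Ledoit & Péché (2011), Lolas (2020) and Robinson & Latimer (2025) optimize within families of spectral rules. Semerjian (2024) and Bodnar et al. (2026) study polynomial estimators of matrices. Our use of two independent copies to prove a conditional central limit theorem goes back at least to Diaconis & Freedman (1984).

## B Useful lemmas

**Lemma B.1.** *Let $Z\in\mathbb R^{n\times d}$ have i.i.d. standard normal entries, with $d/n\to\gamma$. Let $\Lambda$ be independent of $Z$ and satisfy Assumption 4.1. Put $\Sigma=\Lambda^{1/2}Z^\top Z\Lambda^{1/2}/n$.*

1. *(Davidson & Szarek, 2001.) $\mathbb P(\|Z\|>\sqrt n+\sqrt d+x)\le e^{-x^2/2}$.*
2. *(Asymptotic freeness; Collins & Śniady, 2006.) The normalized trace of any word in $\Lambda,\Lambda^{-1},\Sigma$ converges in probability to a constant determined by the word, $H$ and $\gamma$.*
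3. *(Silverstein, 1995.) The spectral distribution of $Z\Lambda Z^\top/n$ converges in probability to a law whose Stieltjes transform $m$ solves $z=-1/m+\gamma\int x(1+xm)^{-1}dH(x)$.*

By part 1, normalized traces of such words are uniformly integrable. Let $\rho$ be the limiting spectral law of $\Sigma$, which is also that of $S$. It has compact support and positive mean. The equation in part 3 can be written
$$zm=\gamma-1-\gamma\int\frac{dH(x)}{1+xm}.$$
Since $|1+xm|\ge a\operatorname{Im}m$, it gives $\operatorname{Im}m\le\max(1,C/|z|)$. By Stieltjes inversion,
$$\rho\text{ has a density at most }C(1+1/\lambda)\text{ on }(0,\infty). \tag{5}$$
In particular, $\|f\|^2\ge a^2\int f^2d\rho>0$ for every nonzero polynomial $f$.

Let $f_L\in\mathcal P_L$ be the polynomial with $\tau(f)=\langle f,f_L\rangle$ on $\mathcal P_L$. It is the unique maximizer in the definition of $\omega_L$, and
$$\omega_L=\tau(f_L)=\|f_L\|^2,\qquad \tau(f)^2\le\omega_L\|f\|^2\quad\text{for }f\in\mathcal P_L. \tag{6}$$

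**Lemma B.2** (Chebyshev; Nikolskii). *Some $f^\circ\in\mathcal P_L$ satisfies $\sup_{[a,b]}|1-\lambda f^\circ(\lambda)|\le2\kappa^{L+1}$. Every $g\in\mathcal P_L$ satisfies $\sup_{[a,b]}g^2\le\frac{(L+1)^2}{b-a}\int_a^bg^2$.*

**Lemma B.3** (Tropp, 2016). *Let $K_i$ be independent centered $d\times d$ matrices, and let $v=\max(\|\sum\mathbb EK_iK_i^\top\|,\|\sum\mathbb EK_i^\top K_i\|)$. Then*
$$\mathbb E\Big\|\sum_iK_i\Big\|^2\le C\log^2(2d)\,\Big(v+\mathbb E\max_i\|K_i\|^2\Big).$$

**Lemma B.4** (Guo et al., 2005). *$\Psi(x)$ is the conditional entropy of a uniform label $k$ given $\sqrt x\,\mathbf 1_k+G$. It satisfies $-1/2\le\Psi'<0$.*

**Lemma B.5** (Rockafellar, 1970, Theorems 10.8 and 25.7). *If differentiable convex functions on $\mathbb R^m$ converge pointwise to a differentiable function, then they and their gradients converge locally uniformly.*

If the limit has a unique minimizer, convexity then gives convergence of the infima. By passing to subsequences, the same holds for random convex functions that converge pointwise in probability.

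## C Gradient descent on the deep network

**Lemma C.1.** *Let $J(z)$ be the Jacobian of $A$, and let $|z|_*=\max_j|e_j^\top z|/\sqrt d$. Then $A(0)=0$, $\|J(z)\|\le\max_j\|e_j\|^2$, and*
$$e^{-2|z|_*}S\preceq J(z)\preceq e^{2|z|_*}S,\qquad \|DJ(z)[\xi]\|\le2|\xi|_*\|J(z)\|.$$

*Proof.* We have $A(0)=0$ because $\sum_je_j=0$. Let $p_j$ be the attention weights in (1), and let $\tilde e_j=e_j-\sum_ip_ie_i$. Differentiation gives
$$J=\sum_jp_j\tilde e_j\tilde e_j^\top,\qquad DJ[\xi]=d^{-1/2}\sum_jp_j(\tilde e_j^\top\xi)\tilde e_j\tilde e_j^\top .$$
The claims follow from $x^\top Jx=\min_r\sum_jp_j(x^\top e_j-r)^2$, from $|\log(Np_j)|\le2|z|_*$, and from $|\tilde e_j^\top\xi|\le2\sqrt d\,|\xi|_*$. ∎

For bounded $\Theta$, this lemma bounds the states, the logits and their first two derivatives in $\Theta$ by a polynomial in $N$, $\max_i\|x_i\|$ and $\|q\|$. We may therefore differentiate under the expectation. We may also discard any event whose probability is $O(N^{-p})$ for every $p$. We call such events *negligible*.

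**Lemma C.2.** *Under Assumption 3.1 or 4.1, the population iterates (3) remain scalar and satisfy $\theta^{t+1}=\theta^t-\eta\nabla_\theta\mathcal L(\theta^t)$.*

*Proof.* Rotating all inputs by $O$ and conjugating all weights by $O$ leaves (2) unchanged. Hence $\mathcal L$ is invariant under simultaneous conjugation of the weights. At scalar weights, each block of its gradient therefore commutes with every $O$ and is scalar. Taking traces gives $\nabla_{U_l}\mathcal L=d^{-1}(\partial\mathcal L/\partial u_l)I$, and likewise for $V_l$ and $W_l$. ∎

**Lemma C.3.** *Let $F:\mathcal P_L\to\mathbb R$ be $C^2$, with positive definite Hessian everywhere and a minimizer $f^*$. Put $\Phi(\theta)=F(f_\theta)$. There are $R,\eta_0,\alpha,\delta_0>0$, depending only on $F$ and $\theta^0$, with the following property.*

*Let $\eta\le\eta_0$ and $\delta\le\delta_0$. Suppose that $\theta^{t+1}=\theta^t-\eta g_t$, where $\|g_t-\nabla\Phi(\theta^t)\|\le\delta$ whenever $\|\theta^t\|\le R$. Then, as long as $\eta t\delta\le\delta_0$, we have $\|\theta^t\|\le R$ and*
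$$\mathcal E_t:=\Phi(\theta^t)-F(f^*)\le e^{-\alpha\eta t}\mathcal E_0+\frac{\delta^2}{2\alpha}.$$
*Moreover, the coefficients of $f_{\theta^t}-f^*$ are $O(\sqrt{\mathcal E_t})$.*

*Proof.* Identify polynomials with their coefficient vectors. The set $\mathcal C=\{F\le F(0)+1\}$ is convex and compact, and $F$ is $m$-strongly convex on it for some $m>0$.

Consider the $2L$ quadratic forms
$$I(\theta)=v_l^2-\sum_{j\ge l}u_j^2\qquad\text{and}\qquad I(\theta)=w_l^2-\sum_{j\ge l}u_j^2,\qquad l\in[L].$$
By (4),
$$v_l\,\partial_{v_l}\Phi=w_l\,\partial_{w_l}\Phi=\sum_{j\ge l}\beta_j\,\partial_{\beta_j}F=\sum_{j\ge l}u_j\,\partial_{u_j}\Phi .$$
Thus $\langle\nabla I,\nabla\Phi\rangle=0$ for each $I$. Let $\sigma_0>0$ be the minimum of $1$ and all the numbers $I(\theta^0)$, and define
$$\mathcal K=\{\theta:\ f_\theta\in\mathcal C,\ |I(\theta)-I(\theta^0)|\le\sigma_0/2\text{ for all }I\}.$$
On $\mathcal K$ we have $v_l^2,w_l^2\ge\sigma_0/2$, so $|\partial\beta_l/\partial u_l|\ge(\sigma_0/2)^L$. Since $\beta$ is bounded, so is $u$, and then so are $v$ and $w$. Hence $\mathcal K$ lies in a ball of some radius $R$. With $\alpha=m(\sigma_0/2)^{2L}$, we also have
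$$\|\nabla\Phi\|^2\ge\|\nabla_u\Phi\|^2\ge2\alpha\big(\Phi-F(f^*)\big)\quad\text{on }\mathcal K. \tag{7}$$

Choose $\delta_0\le1$ with $\delta_0^2\le2\alpha$ and $2R\delta_0\le\sigma_0/4$. Choose $\eta_0$ so that
$$\eta_0\big(1+\sup_{\mathcal K}\|\nabla\Phi\|\big)\le1,\qquad \eta_0\sup_{\|\theta\|\le R+1}\|\nabla^2\Phi\|\le\tfrac12,\qquad \eta_0\alpha\le1,\qquad \eta_0(4\mathcal E_0+2)\le\tfrac{\sigma_0}4.$$
Suppose that $\theta^i\in\mathcal K$ for all $i<t$. Smoothness gives
$$\mathcal E_{i+1}\le\mathcal E_i-\eta\langle\nabla\Phi(\theta^i),g_i\rangle+\tfrac\eta4\|g_i\|^2\le\mathcal E_i-\tfrac\eta2\|\nabla\Phi(\theta^i)\|^2-\tfrac\eta4\|g_i\|^2+\tfrac\eta2\delta^2 .$$
With (7), this proves the bound on $\mathcal E_t$, and hence $f_{\theta^t}\in\mathcal C$. Summing also gives $\sum_{i<t}\eta\|g_i\|^2\le4\mathcal E_0+2$.

Step $i$ changes each $I$ by at most $2R\eta\delta+\eta^2\|g_i\|^2$. The total change is therefore at most $2R\delta_0+\eta(4\mathcal E_0+2)\le\sigma_0/2$. So $\theta^t\in\mathcal K$, which closes the induction. The last claim follows from strong convexity on $\mathcal C$. ∎

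## D Training procedure and inference with long prompts

### D.1 Notations

For a continuous function $f$ on $[a,b]$, let
$$s_k(f)=\log\pi_k+(q-\mu_k/2)^\top f(\Lambda)\mu_k,\qquad F(f)=-\mathbb E\log\mathrm{softmax}(s(f))_{y_q}.$$
Write $f_\infty(\lambda)=1/\lambda$. By Bayes' rule, $\mathrm{softmax}(s(f_\infty))$ is the true label distribution, so $F(f_\infty)=\mathcal L_{\rm oracle}$. Function norms in this section are taken on $[a,b]$. The constant $C_0$ depends only on the task distribution and may change between lines.

### D.2 Lemmas

**Lemma D.1.** *Fix $d,c,L,R$ and the bounds in Assumption 3.1(2). Uniformly over such tasks and over $\|\theta\|\le R$,*
$$\mathbb E\Big[\|\hat s-s(f_\theta)\|+\|\nabla_\theta(\hat s-s(f_\theta))\|\Big]\le C(1+\|q\|)N^{-1/2},$$
*where the expectation is over the examples.*

*Proof.* The vectors $\xi_j=x_j-\mu_{y_j}$ are i.i.d. $\mathsf N(0,\Lambda)$ and independent of the labels. Let $\varphi(\xi,z)=e^{\xi^\top z/\sqrt d}(1,\xi,\xi\xi^\top)$. For a fixed radius $r$, set
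$$D_1=\max_k\|\hat\mu_k-\mu_k\|,\qquad D_2=\max_k\Big|\log\frac{N_k}{N\pi_k}\Big|,\qquad D_3=\sup_{\|z\|\le r}\Big\|\frac1N\sum_j\varphi(e_j,z)-\mathbb E\varphi(\xi_1,z)\Big\|.$$

Each is $O(N^{-1/2})$ in every $L^p$. For $D_1$ and $D_2$, use $N_k\ge1$ and the exponentially small probability of $N_k<N\pi_k/2$. For $D_3$ with $\xi_j$ in place of $e_j$, apply the Marcinkiewicz–Zygmund inequality to $\varphi$ and $\nabla_z\varphi$, and then Morrey's inequality with $p>d$. Replacing $\xi_j$ by $e_j$ costs at most $CD_1\cdot N^{-1}\sum_je^{C(\|\xi_j\|+D_1)}$, and the last factor has bounded moments.

Let $D=D_1+D_2+D_3$. Outside a negligible event, $D$ is smaller than any fixed constant. If $(Z_0,Z_1,Z_2)=N^{-1}\sum_j\varphi(e_j,z)$, then $J(z)=Z_2/Z_0-Z_1Z_1^\top/Z_0^2$. At $\mathbb E\varphi(\xi_1,z)$, the same expression equals the covariance of a tilted Gaussian, which is $\Lambda$. Hence
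$$\|J(z)-\Lambda\|+\|A(z)-\Lambda z\|\le CD\qquad\text{for }\|z\|\le r.$$

Consider the network with $A(z)$ replaced by $\Lambda z$ and $\hat\mu_k$ by $\mu_k$. Take $r$ larger by one than a uniform bound on the arguments of its attention layers. By induction on $l$ and the chain rule, $z_k^l$ and its $\theta$-derivatives are within $CD$ of their values in that network. Substituting in (2) proves the claim. ∎

**Lemma D.2.** *For $L\ge L_0$, the restriction of $F$ to $\mathcal P_L$ satisfies the hypotheses of Lemma C.3. Its minimizer obeys $F(f^*)-F(f_\infty)\le C_0\kappa^{2L}$ and $\|f^*-f_\infty\|_\infty\le C_0L\kappa^L$.*

*Proof.* The second derivative in direction $g$ is the expected variance of $(q-\mu_k/2)^\top g(\Lambda)\mu_k$ when $k\sim\mathrm{softmax}(s(f))$. Since $q$ has a density, this vanishes only if $g(\Lambda)(\mu_1-\mu_2)=0$ almost surely. Assumption 3.1(3) then forces $g=0$.

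The difference $F(f)-F(f_\infty)$ is an expected Kullback–Leibler divergence. We claim that, when $\|f-f_\infty\|_\infty\le2$,
$$C_0^{-1}\|f-f_\infty\|_{L^2}^2\le F(f)-F(f_\infty)\le C_0\|f-f_\infty\|_\infty^2. \tag{8}$$
The upper bound holds because log-sum-exp has a bounded Hessian.

For the lower bound, restrict to $\|q\|\le1$. There the density of $q$ is bounded below and both logit vectors are bounded. By Pinsker's inequality, the divergence is at least a constant times the squared error in the log-odds of classes 1 and 2. This error is affine in $q$, with slope $(f-f_\infty)(\Lambda)(\mu_1-\mu_2)$. Integrating over the unit ball and using Assumption 3.1(3) proves (8).

Take $f^\circ$ from Lemma B.2, with $L_0$ large enough that $\|f^\circ-f_\infty\|_\infty\le1$. Let $f\in\mathcal P_L$ satisfy $F(f)\le F(f^\circ)$, and put
$$g=\frac{f-f^\circ}{\max(1,\|f-f^\circ\|_\infty)}.$$
By convexity, $F(f^\circ+g)\le F(f^\circ)$. Then (8) gives $\|g\|_{L^2}\le C_0\kappa^L$, and Lemma B.2 gives $\|g\|_\infty\le C_0L\kappa^L$. For large $L_0$ this is less than one, so $g=f-f^\circ$. The sublevel set is therefore compact, a minimizer exists, and both bounds follow. ∎

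### D.3 Proofs of Theorems 3.2 and 3.4

*Proof of Theorem 3.2.* Cross-entropy has bounded first and second derivatives in the logits. Lemma D.1 therefore gives
$$|\mathcal L-\Phi|+\|\nabla_\theta\mathcal L-\nabla\Phi\|\le CN^{-1/2}\qquad\text{for }\|\theta\|\le R.$$
Apply Lemmas C.2 and C.3 with $\delta=CN^{-1/2}$, and add the bounds of Lemma D.2. ∎

*Proof of Theorem 3.4.* Softmax is 1-Lipschitz in the maximum norm. Hence, with $s(\cdot)$ defined by the test task,
$$\Delta(p,\hat y)\le\|s(f_{\theta^t})-s(f_\infty)\|_\infty+\|\hat s-s(f_{\theta^t})\|_\infty .$$
The first term is at most $r(r+\|q\|)\epsilon_t$. Lemma D.1, applied to the test task with $M$ examples, bounds the expectation of the second. ∎

## E Training procedure in high dimension

### E.1 Notations

We write $Y\prec\psi$ if $\mathbb E|Y|^p\le C_{p,\epsilon}d^\epsilon\psi^p$ for all $p\ge1$ and $\epsilon>0$. This relation is preserved by sums and products, and by maxima of polynomially many terms that satisfy it uniformly. All estimates below are uniform over deterministic $\Theta$ with $\|\Theta\|\le R$. A *derivative* means a derivative along a deterministic direction $\dot\Theta$ with $\|\dot\Theta\|\le1$.

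Let $\mathcal G$ be generated by $\Lambda$, all labels and $e_1,\dots,e_N$. We call a random vector $\xi$ *flat* if $\|\xi\|\prec1$ and $x^\top\xi\prec d^{-1/2}$, uniformly over $\mathcal G$-measurable unit vectors $x$. For flat $\xi,\xi'$, the Cauchy–Schwarz inequality gives
$$\|\mathbb E\,\xi\xi'^\top\|\le d^{-1+o(1)}. \tag{9}$$

The *linear network* is obtained by replacing $A(z)$ with $Sz$. It has $\hat z_k=P_\Theta(S)\hat\mu_k$, where
$$P_\Theta(S)=\sum_{l=0}^LU_l(V_lSW_l)\cdots(V_1SW_1).$$
For scalar weights, $P_\Theta(S)=f_\theta(S)$. Finally, put
$$\sigma^2=s^2+c\gamma,\qquad \sigma_k^2=\frac{s^2}d+\frac1{N_k},\qquad r_k=\frac{s^2/d}{\sigma_k\sqrt{1+s^2/d}}.$$
Then $d\sigma_k^2\to\sigma^2$ and $dr_k^2\to\nu$ in probability.

### E.2 Lemmas

**Lemma E.1.** *The following hold on $\|\Theta\|\le R$.*

1. *The loss and its derivatives differ from those of the linear network by $o(1)$. The loss is $d^{o(1)}$-Lipschitz.*
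2. *The map $\Theta\mapsto d\,\nabla\mathcal L(\Theta)$ is $d^{o(1)}$-Lipschitz in operator norm.*
3. *For $B\ge d^2$, the batch gradient $\widehat\nabla$ satisfies $\mathbb E\,d\|\widehat\nabla-\nabla\mathcal L\|\le d^{1+o(1)}/\sqrt B$.*

*Proof.* Given $\mathcal G$, the vectors $\mu_k$, $\hat\mu_k$ and $q/\sqrt d$ are centered Gaussians whose covariances have norm $\prec1/d$. Here we use that Gaussian sample means are independent of the residuals. These vectors are therefore flat, and so is any vector of norm $\prec d^{-1/2}$. Flatness is preserved by sums, by scalar factors $\prec1$, and by $\mathcal G$-measurable matrices of norm $\prec1$.

Since $\|e_j\|\prec\sqrt d$, a flat $z$ has $|z|_*\prec d^{-1/2}$. In particular, the event $|z|_*>1$ is negligible. For flat $z$ and $\xi$, Lemma C.1 and $\|S\|\prec1$ give
$$\|A(z)-Sz\|+\|J(z)-S\|+\|DJ(z)[\xi]\|\prec d^{-1/2}. \tag{10}$$

*Part 1.* By (10) and induction, all states and their derivatives are flat. They differ from those of the linear network by vectors of norm $\prec d^{-1/2}$. Given $\Lambda$, the noise $q-\mu_{y_q}$ is independent of the examples. So the logits and their derivatives are $\prec1$, and they differ from those of the linear network by $\prec d^{-1/2}$. This proves part 1.

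*Part 2.* Let $g_k$ be the gradient of the loss in $\hat z_k$, and let $J_k^l=J(W_lz_k^{l-1})$. Backpropagation gives
$$b_k^L=U_L^\top g_k,\qquad b_k^{l-1}=U_{l-1}^\top g_k+W_l^\top J_k^lV_l^\top b_k^l .$$
The gradients in $U_l$, $V_l$ and $W_l$ are, respectively,
$$\sum_kg_k(z_k^l)^\top,\qquad \sum_kb_k^lA(W_lz_k^{l-1})^\top,\qquad \sum_kJ_k^lV_l^\top b_k^l(z_k^{l-1})^\top. \tag{11}$$
For one prompt, $g_k=(\hat y_k-1_{k=y_q})(q-\hat\mu_k/2)$.

The expressions (11) are linear in the $g_k$, and nothing else in them depends on $q$. Let $\mathbb E_q$ denote the average over the query noise. Gaussian integration by parts gives
$$\mathbb E_qg_k=\mathbb E_q[\hat y_k-1_{k=y_q}]\,(\mu_{y_q}-\hat\mu_k/2)+\sum_j\mathbb E_q\Big[\frac{\partial\hat y_k}{\partial\hat s_j}\Big]\Lambda\hat z_j .$$
The scalar coefficients are bounded, and their derivatives are $\prec1$. Thus $\mathbb E_qg_k$ and its derivatives are flat. By (10), every derivative of the averaged expressions (11) is a sum of boundedly many outer products of flat vectors. Now (9) proves part 2.

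*Part 3.* Without averaging, $g_k/\sqrt d$ is flat. Each block $K$ in (11) is therefore $\sqrt d$ times a bounded sum of outer products of flat vectors. Hence $\|K\|\prec\sqrt d$, and (9) gives $\|\mathbb EKK^\top\|+\|\mathbb EK^\top K\|\le d^{o(1)}$. For $B\ge d^2$ independent copies,
$$\mathbb E\max_i\|K_i\|^2\le(B\,\mathbb E\|K\|^4)^{1/2}\le Bd^{o(1)}.$$
Centering preserves these bounds, and Lemma B.3 proves part 3. ∎

**Lemma E.2.** *For $f\in\mathcal P_L$, let $F_d(f)$ be the expected loss of the rule $\hat z_k=f(S)\hat\mu_k$, conditional on $\Lambda$, $S$ and the example labels. Then $F_d(f)$ converges in $L^1$ to*
$$F(f)=-\mathbb E\log\mathrm{softmax}\big(s^2\tau(f)\mathbf 1_1+\sigma\|f\|G\big)_1 .$$
*The function $F$ satisfies the hypotheses of Lemma C.3, and $\min F=\Psi(\nu\omega_L)$.*

*Proof.* Given also $y_q=y$, there are independent standard Gaussian vectors $\xi_0,\dots,\xi_c$ such that
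$$\hat\mu_k=\sigma_k\Lambda^{1/2}\xi_k,\qquad q=\sqrt{1+s^2/d}\;\Lambda^{1/2}\Big(r_y\xi_y+\sqrt{1-r_y^2}\,\xi_0\Big). \tag{12}$$
Let $K=\Lambda^{1/2}f(S)\Lambda^{1/2}$. Concentration of quadratic forms gives
$$\sigma_k^2\,\xi_k^\top K\xi_k\to\sigma^2\tau(f),\qquad \sigma_kr_y\,\xi_k^\top K\xi_y\to s^2\tau(f)1_{k=y}.$$
Given $\xi_0$, the variables $\sigma_k\xi_k^\top K\xi_0$ are independent centered normals with variances tending to $\sigma^2\|f\|^2$. Terms common to all classes cancel in the softmax. The logits have bounded second moments, so the convergence follows.

Write $\|f\|G_k=\langle f,\Gamma_k\rangle$, where the $\Gamma_k$ are independent standard Gaussians in $(\mathcal P_L,\langle\cdot,\cdot\rangle)$. The logits are then linear in $f$, and for $f\ne0$ they are almost surely not all equal. Hence $F$ is smooth with positive definite Hessian.

For $f\ne0$, the logits are a multiple of a Gaussian observation with signal-to-noise ratio $\nu\tau(f)^2/\|f\|^2$, which is at most $\nu\omega_L$ by (6). Cross-entropy is at least conditional entropy, so Lemma B.4 gives $F(f)\ge\Psi(\nu\omega_L)$. By (6), equality holds at $f=(s^2/\sigma^2)f_L$. ∎

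### E.3 Proof of Theorem 4.2

*Part 1.* Let $\bar\Theta^t$ be the population iterates (3). By Lemmas E.1(1), E.2 and B.5, the loss at scalar weights converges to $\Phi(\theta)=F(f_\theta)$, together with its gradient, uniformly on bounded sets. Apply Lemmas C.2 and C.3 with $\delta=o(1)$. Since $F(0)=\log c$, the iterates $\bar\Theta^t$ are bounded and
$$\mathcal L(\bar\Theta^t)\le\Psi(\nu\omega_L)+e^{-\alpha\eta t}\log c+o(1).$$

Let $D_t=\|\Theta^t-\bar\Theta^t\|$, so that $D_0=0$. Each batch is independent of the current weights. While $D_t\le1$, Lemma E.1 therefore gives
$$D_{t+1}\le d^{o(1)}D_t+Y_t,\qquad \mathbb E[Y_t\mid\Theta^t]\le d^{-\zeta/2+o(1)}.$$
For fixed $t$, Markov's inequality and induction show that $D_t\le d^{-\zeta/4}$ with probability tending to one. The Lipschitz bound in Lemma E.1(1) then gives $\mathcal L(\Theta^t)=\mathcal L(\bar\Theta^t)+o_P(1)$.

*Part 2.* By Lemma E.1(1), it suffices to treat the linear network. By rotation invariance, replacing $P_\Theta(S)$ with $O^\top P_\Theta(OSO^\top)O$ does not change its loss. The loss is convex in this matrix, so its average $\bar P(S)$ over Haar-distributed $O$ has no larger loss.

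The map $\bar P$ is an orthogonally equivariant polynomial of degree at most $L$ in the symmetric matrix $S$. Every such map has the form $\sum_{j\le L}c_j(S)S^j$, where the $c_j$ are polynomials in the traces of powers of $S$ (Procesi, 1976). Conditioning as in Lemma E.2 now gives
$$\inf_{\|\Theta\|\le R}\mathcal L(\Theta)\ge\mathbb E\inf_{f\in\mathcal P_L}F_d(f)-o(1).$$
The inner infimum converges in probability to $\Psi(\nu\omega_L)$, by Lemmas E.2 and B.5. Fatou's lemma finishes the proof. ∎

## F In-context inference in high dimension

### F.1 Proof sketch

We compare the prompt with a reference law under which the query is unrelated to the class means. The likelihood ratio of class $k$ is then the exponential of a bilinear form in $\Lambda^{-1}$. We show that the posterior mean of $\Lambda^{-1}$ is close to a polynomial in the sample covariance. The remaining posterior fluctuation is asymptotically Gaussian and contributes the same factor to every class.

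### F.2 Notations

Conditional entropies are at most $\log c$, so we may fix the example labels, with $N_k/N\to1/c$. Let $n=N+1$. Form $X\in\mathbb R^{n\times d}$ from the rows
$$X_0=q/\sqrt{1+s^2/d},\qquad X_k=\hat\mu_k/\sigma_k\quad(k\in[c]),$$
together with $N-c$ orthonormal within-class contrasts of the examples. The matrix $X$ is equivalent to the prompt, and
$$\Sigma:=\frac{X^\top X}n=\frac NnS+\frac1n\sum_{k=0}^cX_kX_k^\top. \tag{13}$$
Given $\Lambda$ and $y_q=k$, the rows are $\mathsf N(0,\Lambda)$. By (12), they are independent except that $X_0$ and $X_k$ have cross-covariance $r_k\Lambda$.

We now work under the reference law $\mathbb P_0$, in which $\Lambda$ has its prior and the rows are conditionally i.i.d. $\mathsf N(0,\Lambda)$. Put $T_k(K)=X_k^\top KX_0/\sqrt d$. The law of $(\Lambda,X)$ given $y_q=k$ has a density $R_k$ with respect to $\mathbb P_0$, where
$$\log R_k=-\frac d2\log(1-r_k^2)+\frac{2r_kX_k^\top\Lambda^{-1}X_0-r_k^2\big(X_k^\top\Lambda^{-1}X_k+X_0^\top\Lambda^{-1}X_0\big)}{2(1-r_k^2)}.$$
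Consequently,
$$\log R_k=\sqrt\nu\,T_k(\Lambda^{-1})-\nu/2+o_P(1),\qquad \mathbb E_0R_k^2=(1-r_k^2)^{-d}=O(1). \tag{14}$$
The posterior probability of label $k$ is proportional to $\bar R_k=\mathbb E_0[R_k\mid X]$.

Let $(\lambda_i,\phi_i)$ be orthonormal eigenpairs of $\Sigma$, and let $\chi_i=\phi_i^\top\Lambda^{-1}\phi_i\in[1/b,1/a]$. Under $\mathbb P_0$, the posterior of $\Lambda$ is
$$\Pi(d\Lambda)\propto\exp\Big(-\frac n2\sum_i\lambda_i\chi_i\Big)\varpi(d\Lambda), \tag{15}$$
where $\varpi$ is the prior weighted by $(\det\Lambda)^{-n/2}$ and is orthogonally invariant. This posterior depends only on $\Sigma$. It is invariant under the reflections $\phi_i\mapsto-\phi_i$. Therefore $\Omega=\mathbb E_\Pi\Lambda^{-1}$ is diagonal in the basis $(\phi_i)$, with entries $h_i=\mathbb E_\Pi\chi_i$.

Let $\Lambda'$ be a second, conditionally independent draw from $\Pi$. Put $D=\Lambda^{-1}-\Omega$ and $D'=\Lambda'^{-1}-\Omega$.

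### F.3 Lemmas

**Lemma F.1.** *There is a nonincreasing function $h$ with values in $[1/b,1/a]$ such that the following hold, with $\varepsilon(p)^2=\int\lambda^2(h-p)^2d\rho$.*

1. *For every polynomial $p$, $d^{-1}\operatorname{tr}[(\Omega-p(\Sigma))^2\Sigma^2]\to\varepsilon(p)^2$ in probability.*
2. *For $L\ge1$, $\min_{p\in\mathcal P_L}\varepsilon(p)^2\le C/L$.*
3. *Both $d^{-1}\operatorname{tr}(D\Sigma)$ and $d^{-1}\operatorname{tr}(D\Sigma D'\Sigma)$ tend to zero in probability.*

*Proof.* By Lemma B.1, every subsequence has a further subsequence along which the following hold almost surely. The norm $\|\Sigma\|$ is eventually at most a constant $\bar b$, the spectral law of $\Sigma$ tends to $\rho$, and
$$\mathbb E_\Pi\big|d^{-1}\operatorname{tr}(\Lambda^{-1}\Sigma^j)-t_j\big|\to0\qquad\text{for all }j\ge1, \tag{16}$$
for fixed constants $t_j$. It suffices to argue along one such realization.

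*Part 1.* Exchanging $\phi_i$ and $\phi_j$ preserves $\varpi$. It changes the exponent in (15) by $\frac n2(\lambda_i-\lambda_j)(\chi_i-\chi_j)$. Pairing each $\Lambda$ with its image gives
$$(\lambda_i-\lambda_j)(h_i-h_j)\le0. \tag{17}$$

Take any subsequential limit of the empirical law of the pairs $(\lambda_i,h_i)$. Any two points of its support satisfy (17). The support therefore lies on the graph of a nonincreasing function $h$, except above countably many values of $\lambda$. By (5), the positive exceptional values have no $\rho$-mass.

By (16), $\int\lambda^jh\,d\rho=t_j$ for all $j\ge1$. These moments determine $h$ almost everywhere on $(0,\infty)$, so $h$ does not depend on the subsequence or the realization. The weight $\lambda^2$ removes any atom at zero. Hence
$$d^{-1}\sum_i\lambda_i^2(h_i-p(\lambda_i))^2\to\varepsilon(p)^2,$$
which is part 1.

*Part 2.* Substitute $\lambda=\bar b(1+\cos x)/2$. As a function of $x\in[0,\pi]$, $h$ is bounded and monotone, so its $j$-th cosine coefficient is $O(1/j)$. Truncation at $j=L$ gives an element of $\mathcal P_L$ with squared $L^2(dx)$ error $O(1/L)$. By (5), $\lambda^2d\rho\le C\,dx$.

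*Part 3.* Let $\psi_1,\dots,\psi_d$ be numbers bounded uniformly in $d$, and put
$$Y=d^{-1}\sum_i\psi_i\lambda_i(\chi_i-h_i).$$
This variable is bounded. The tilted laws $\Pi^\pm\propto e^{\pm Y}\Pi$ thus have bounded densities with respect to $\Pi$, so they also satisfy (16). They have the form (15), with $\lambda_i$ replaced by $\lambda_i(1\mp2\psi_i/(nd))$. Their means $h_i^\pm=\mathbb E_{\Pi^\pm}\chi_i$ therefore satisfy (17) for these perturbed eigenvalues.

The perturbation vanishes uniformly, so the argument for part 1 applies to $h_i^\pm$ with the same function $h$. Since $\inf_p\varepsilon(p)=0$, the triangle inequality gives
$$d^{-1}\sum_i\lambda_i^2(h_i^\pm-h_i)^2\to0.$$
It follows that $\mathbb E_{\Pi^\pm}Y\to0$, and so
$$\mathbb E_\Pi Y^2\le\mathbb E_\Pi[Y\sinh Y]\to0.$$
The sequence $\psi$ was arbitrary, so this convergence is uniform over bounded $\psi$.

Taking $\psi_i=1$ handles $d^{-1}\operatorname{tr}(D\Sigma)$. In the basis $(\phi_i)$, the second trace is $d^{-1}\sum_{i,j}\lambda_i\lambda_jD_{ij}D'_{ij}$. For its diagonal part, condition on $\Lambda'$ and take $\psi_i=\lambda_iD'_{ii}$. By reflection invariance, the off-diagonal terms for different unordered pairs are uncorrelated. The off-diagonal part thus has second moment
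$$\frac2{d^2}\sum_{i\ne j}\lambda_i^2\lambda_j^2\,\mathbb E\big[D_{ij}^2(D'_{ij})^2\big]\le\frac Cd,$$
because $\|D\|$ and $\|D'\|$ are bounded. ∎

**Lemma F.2.** *There is a degree-preserving linear bijection $p\mapsto f$ on polynomials such that $T_k(p(\Sigma))=T_k(f(S))+o_P(1)$ for all $k\in[c]$.*

*Proof.* Expand $X_k^\top\Sigma^jX_0/\sqrt d$ using (13). Up to a power of $N/n$, a term with $m$ rank-one factors is $d^{-1/2}n^{-m}$ times a product of $m+1$ forms $X_i^\top S^lX_{i'}$. Their indices follow a path from $k$ to $0$.

The rows $X_0,\dots,X_c$ are independent of $S$ given $\Lambda$. A form is therefore $d(\tau(\lambda^l)+o_P(1))$ if $i=i'$, and $O_P(\sqrt d)$ otherwise. Paths that change index at least twice contribute $o_P(1)$. Every other path changes once, from $k$ to $0$. Up to $o_P(1)$, it contributes a constant multiple of some $T_k(S^l)$, with a constant that does not depend on $k$.

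The term $m=0$ has $l=j$ and limiting coefficient one. All other terms have $l<j$. The resulting linear map is triangular with unit diagonal. ∎

**Lemma F.3.** *We have $\omega-\omega_L\le C/L$. Under $\mathbb P_0$, the vector $(T_k(\Omega))_{k\in[c]}$ converges in law to $\mathsf N(0,\omega I_c)$. For each $k$, the conditional law of $T_k(D)$ given $X$ converges in probability to $\mathsf N(0,1-\omega)$.*

*Proof.* For symmetric $K$, define
$$Q(K)=\frac1d\Big[\operatorname{tr}(K\Sigma K\Sigma)-\frac{(\operatorname{tr}K\Sigma)^2}n\Big].$$
This is $n/d$ times the variance of the eigenvalues of $Y=XKX^\top/n$, so it is a nonnegative quadratic form. Suppose that $K$ is a function of $(\Sigma,\Lambda,\Lambda')$ with $\|K\|=O_P(1)$. We claim that
$$\mathbb E_0e^{ixT_k(K)}-\mathbb E_0e^{-x^2Q(K)/2}\to0\qquad\text{for all }x\in\mathbb R. \tag{18}$$

Given $(\Sigma,\Lambda,\Lambda')$, the law of $X$ is invariant under left multiplication by orthogonal matrices. So $T_k(K)$ has the law of $nd^{-1/2}o'^\top Yo$, for an independent uniform orthonormal pair $o,o'\in\mathbb R^n$. Given $o$, the vector $o'$ is uniform on the unit sphere of $o^\perp$. The projection of $Yo$ on $o^\perp$ has squared length
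$$o^\top Y^2o-(o^\top Yo)^2=\frac dnQ(K)+o_P(1).$$
A coordinate of a uniform unit vector, multiplied by $\sqrt n$, is asymptotically standard normal. This proves (18).

By Lemma B.1, $Q(\Lambda^{-1}-p(\Sigma))$ tends to a constant $v_p$. Let $f$ correspond to $p$ under Lemma F.2. As in Lemma E.2, $T_k(\Lambda^{-1}-f(S))$ is asymptotically normal with variance $1-2\tau(f)+\|f\|^2$. Comparing with (18) gives
$$v_p=1-2\tau(f)+\|f\|^2,\qquad\text{so}\qquad \min_{p\in\mathcal P_L}v_p=1-\omega_L .$$

Since $\mathbb E_0[D\mid\Sigma]=0$,
$$\mathbb E_0Q(\Lambda^{-1}-p(\Sigma))=\mathbb E_0Q(D)+\mathbb E_0Q(\Omega-p(\Sigma)).$$
These variables are uniformly integrable, so $\limsup\mathbb E_0Q(D)\le\inf_pv_p=1-\omega$. Lemma F.1(1) gives $Q(\Omega-p(\Sigma))\le\varepsilon(p)^2+o_P(1)$. Therefore
$$1-\omega\le v_p\le1-\omega+\varepsilon(p)^2. \tag{19}$$
With Lemma F.1(2), this proves $\omega-\omega_L\le C/L$.

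The triangle inequality gives $|\sqrt{Q(D)}-\sqrt{v_p}|\le\varepsilon(p)+o_P(1)$. Hence $Q(D)\to1-\omega$ in probability. By Lemma F.1(3), we also have $Q(D-D')\to2(1-\omega)$.

Let $\varphi=\mathbb E_0[e^{ixT_k(D)}\mid X]$. Applying (18) to $D$ and to $D-D'$ gives
$$\mathbb E_0\varphi\to e^{-x^2(1-\omega)/2},\qquad \mathbb E_0|\varphi|^2\to e^{-x^2(1-\omega)}.$$
So $\varphi\to e^{-x^2(1-\omega)/2}$ in $L^2$ for every $x$, which proves the conditional limit.

Finally, take polynomials $p_j$ with $\varepsilon(p_j)\to0$, and let $f^{(j)}$ correspond to $p_j$. By (6), every polynomial satisfies $2\tau(f)-\|f\|^2\le\omega-(\|f\|-\sqrt\omega)^2$. Thus (19) forces $\|f^{(j)}\|^2\to\omega$. For fixed $j$, the vector $(T_k(f^{(j)}(S)))_k$ converges in law to $\mathsf N(0,\|f^{(j)}\|^2I_c)$. By (18) and Lemma F.2, its difference from $(T_k(\Omega))_k$ vanishes in probability as $d\to\infty$ and then $j\to\infty$. ∎

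### F.4 Proof of Theorem 4.3

Fix a level $m>0$. By (14), replacing $R_k$ with $\min(R_k,m)$ changes $\bar R_k$ by $O(1/m)$ in $L^1$. Up to $o(1)$ in $L^1$, the truncated ratio is a bounded Lipschitz function of $T_k(\Omega)+T_k(D)$. The first summand is $X$-measurable and tight. Applying Lemma F.3 and then letting $m\to\infty$ gives
$$\bar R_k=\exp\big(\sqrt\nu\,T_k(\Omega)-\nu\omega/2\big)+o_P(1).$$
Hence $(\bar R_k)_k$ converges in law to $(e^{\sqrt{\nu\omega}\,G_k-\nu\omega/2})_k$. These are the likelihood ratios of $\sqrt{\nu\omega}\,\mathbf 1_k+G$ against $G$.

Given the example labels, the Bayes risk equals
$$\mathbb E_0\Big[\frac1c\sum_k\bar R_k\log\frac{\sum_j\bar R_j}{\bar R_k}\Big].$$
The integrand is continuous in $\bar R$ and lies between $0$ and $c^{-1}\log c\sum_k\bar R_k$. It is uniformly integrable by (14). The Bayes risk therefore converges to that of the Gaussian observation, which is $\Psi(\nu\omega)$ by Lemma B.4.

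The bound on the excess loss now follows from Theorem 4.2, Lemma F.3 and $|\Psi'|\le1/2$. The excess loss is the expected Kullback–Leibler divergence between the posterior and $\hat y$, so Pinsker's inequality gives the bound on $\Delta$.

It remains to compare $\omega_0$ and $\omega_1$. With $H_j=\int x^j\,dH$, we have
$$\tau(1)=H_1,\qquad \tau(\lambda)=\langle1,1\rangle=H_2,\qquad \langle1,\lambda\rangle=H_3.$$
Thus $f_0=H_1/H_2$. If $\omega_1=\omega_0$, then $f_1=f_0$, and $\tau(\lambda)=\langle\lambda,f_0\rangle$ gives $H_2^2=H_1H_3$. By the equality case of the Cauchy–Schwarz inequality, $H$ is a point mass. ∎
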